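\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{note}{Note}[section]

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of an Exact Null Controllability Criterion for Conformable Semi-Linear Systems with Nonlocal Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the criterion of Jha and George for exact null controllability of non-autonomous conformable semi-linear systems in Hilbert spaces. The linear part is parabolic with compact resolvent and is null controllable in the presence of a forcing term. The nonlinear terms have small linear growth, and the nonlocal term is continuous and determined by the trajectory away from the initial time. The proof consists of one linear lemma and one application of the Schauder--Tychonoff theorem, to a map that updates first the initial value and then the forcing term. It needs neither approximating problems nor the Arzel\`a--Ascoli theorem. We make explicit three conventions that the original proof uses and the original statement omits, and show by examples that the criterion is false without any one of them.
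\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $Z$ and $U$ be real Hilbert spaces and let $\alpha\in(0,1]$. We ask when the nonlocal system
\begin{equation}
\left.
\begin{array}{l}
(T_\alpha x)(t)+A(t)x(t)=Bu(t)+F(t,x(b(t))),\quad t\in J=[\zeta,t_2],\\[2pt]
x(\zeta)+g(x)=x_0
\end{array}
\right\}
\tag{P}\label{eq:P}
\end{equation}
can be steered to the origin at time $t_2>\zeta$. Here
\begin{itemize}
\item $x(t)\in Z$ is the state and $u\in L^2(J;U)$ is the control;
\item $T_\alpha$ is the conformable derivative of order $\alpha$;
\item the $A(t)$ are closed operators in $Z$, and $B:U\to Z$ is bounded and linear;
\item $F:J\times Z\to Z$, $g:C(J;Z)\to Z$ and $b:J\to J$ are given maps.
\end{itemize}

\begin{note}\label{note:time}
Time is positive in \cite{JG}. We assume $\zeta>0$, or else $\zeta=0$ and $\alpha>1/2$. In both cases $s^{\alpha-1}\in L^2(J)$, so every control has a conformable integral. For $\zeta=0$ and smaller $\alpha$, see Remark~\ref{rem:scope}.
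\end{note}

Nonlocal initial conditions were studied by Byszewski \cite{Bys} and Deng \cite{Deng}, the model case being $g(x)=\sum_i c_i\,x(t_i')$ with all $t_i'>\zeta$. Liang, Liu and Xiao \cite{LLX} replaced compactness and Lipschitz assumptions on $g$ by the requirement that $g(x)$ be determined by $x$ away from the initial time. Dauer and Mahmudov \cite{DM} derived semi-linear null controllability from the boundedness of a linear steering operator, denoted below by $H_\alpha$. These ideas were combined by Fu and Zhang \cite{FZ} for $\alpha=1$, and by Jha and George \cite{JG} for \eqref{eq:P}.

The difficulty is that the evolution operator gives no compactness at $t=\zeta$. In \cite{JG}, the map $g$ is therefore smoothed, each smoothed problem is solved by the theorems of Arzel\`a--Ascoli and Schauder, and a second compactness argument removes the smoothing. Mahmudov \cite{Mah} and, recently, Benedetti and Colao \cite{BC} use the same smoothing for related problems. For uncontrolled equations one can instead restrict the solution operator to the closed convex hull of its range (see \cite{CF,FM}), but compactness must then still be proved in a space of trajectories.

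We take as unknown the pair consisting of the initial value and the forcing term. It ranges over a product of two balls, which is already weak$^*$ compact, so only continuity has to be checked. Seeking the forcing term as a fixed point in a weak topology is a classical device \cite{Vra,PV}, and our one lemma is a variant of the compactness theorem of Baras, Hassan and V\'eron \cite{BHV}, proved here in full. The step that disposes of the initial time is to update the two components \emph{in succession}, as in the Gauss--Seidel iteration. The resulting proof involves no approximating problems, no verification of the Arzel\`a--Ascoli conditions and no norm continuity of the evolution operator. It also dispenses with the second of the two inequalities assumed in \cite{JG}.

The main theorem of \cite{JG} has to be read with three conventions, each of which is used in its proof there.
\begin{itemize}
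\item[(C1)] The value $g(x)$ depends only on $x|_{[\delta,t_2]}$, for some $\delta>\zeta$. This is announced in the introduction of \cite{JG} but is missing from its list of hypotheses.
\item[(C2)] The growth rates of $F$ and $g$, defined as lower limits, are attained along a common sequence of radii. This is used when the two lower limits are added, and is automatic if either is a limit.
\item[(C3)] In the smallness condition, the norm of $H_\alpha$ and the H\"older constant multiplying it belong to the same exponent. In \cite{JG}, $H_\alpha$ is introduced with values in $L^2$ but is estimated in $L^{1/\xi}$, where $1/\xi$ is the integrability exponent of the forcing term.
\end{itemize}
We prove the theorem under these conventions. Without any one of them it is false, as we show in Section~\ref{sec:examples}.

Section~\ref{sec:prelim} lists the classical results that we use. Section~\ref{sec:main} contains the theorem, its proof and the counterexamples. Section~\ref{sec:app} treats a heat equation.

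\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Conformable derivative and integral \cite{Kha}]
For $t>0$ put
\[
(T_\alpha f)(t)=\lim_{\epsilon\to0}\frac{f(t+\epsilon t^{1-\alpha})-f(t)}{\epsilon},
\]
so that $T_\alpha f=t^{1-\alpha}f'$ for differentiable $f$. Conformable integrals are taken with respect to $d(s,\alpha)=s^{\alpha-1}\,ds$.
\end{definition}

The norms $\|\cdot\|_q$ refer to Lebesgue measure on $J$, and $q'$ is the exponent conjugate to $q$. Resolvents refer to the complexification of $Z$.

\begin{theorem}[Schauder--Tychonoff {\cite[V.10.5]{DS}}]\label{thm:ST}
Every continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.
\end{theorem}

\begin{theorem}[Banach--Alaoglu {\cite[V.4.2, V.5.1]{DS}}]\label{thm:BA}
In the dual of a separable Banach space, closed balls are compact and metrizable for the weak$^*$ topology.
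\end{theorem}

\begin{theorem}[Sobolevskii--Tanabe {\cite[Chapter 5, Theorem 6.1]{Pazy}}]\label{thm:evol}
Let $\widetilde A(\tau)$, with $\tau$ in a compact interval, be closed operators in $Z$ with a common dense domain. Suppose that for some $K>0$ and $\theta\in(0,1]$ the following inverses exist and satisfy
\begin{gather*}
\|(\lambda-\widetilde A(\tau))^{-1}\|\le \frac{K}{1+|\lambda|}\quad(\operatorname{Re}\lambda\le0),\\
\|(\widetilde A(\tau)-\widetilde A(\sigma))\widetilde A(\rho)^{-1}\|\le K|\tau-\sigma|^\theta .
\end{gather*}
Then $v'+\widetilde A(\tau)v=0$ has a uniformly bounded, strongly continuous evolution system $V(\tau,\sigma)$, $\sigma\le\tau$. For $\sigma<\tau$, the operator $V(\tau,\sigma)$ maps $Z$ into the common domain, and $\widetilde A(\tau)V(\tau,\sigma)$ is bounded.
\end{theorem}

\section{Exact Null Controllability}\label{sec:main}

\subsection{Evolution operator and linear system}

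As in \cite{JG}, we assume throughout that there are $K>0$ and $\theta\in(0,1]$ such that, for $t,s,\tau\in J$:
\begin{itemize}
\item[(a)] the $A(t)$ are closed and have a common dense domain;
\item[(b)] $(\lambda-A(t))^{-1}$ exists for $\operatorname{Re}\lambda\le0$, with norm at most $K/(1+|\lambda|)$;
\item[(c)] $\|(A(t)-A(s))A(\tau)^{-1}\|\le K|t^\alpha-s^\alpha|^\theta$;
\item[(d)] $A(t)$ has compact resolvent.
\end{itemize}
The substitution $\tau=t^\alpha/\alpha$ turns $T_\alpha$ into $d/d\tau$. Theorem~\ref{thm:evol}, applied to $\widetilde A(t^\alpha/\alpha)=A(t)$, thus gives the evolution operator $\Psi_\alpha(t,s)=V(t^\alpha/\alpha,s^\alpha/\alpha)$ of \eqref{eq:P}. It is strongly continuous, and for some $M\ge1$ and all $\tau\le s\le t$ in $J$,
\[
\Psi_\alpha(t,t)=I,\qquad \Psi_\alpha(t,s)\Psi_\alpha(s,\tau)=\Psi_\alpha(t,\tau),\qquad \|\Psi_\alpha(t,s)\|\le M .
\]
For $s<t$, the operator $\Psi_\alpha(t,s)=A(t)^{-1}[A(t)\Psi_\alpha(t,s)]$ is compact by (d). The space $Z$ is separable, since the compact operator $A(t)^{-1}$ has dense range.

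Fix $0\le\xi<\alpha$ and put $p=1/\xi\in(1,\infty]$. Then $p'<\infty$ and, in view of Note~\ref{note:time},
\begin{equation}\label{eq:weight}
s^{\alpha-1}\in L^{p'}(J)\cap L^2(J).
\end{equation}
The data $(z,f)$ of the linear system
\begin{equation}
T_\alpha x+A(t)x=Bu+f,\qquad x(\zeta)=z,
\tag{R}\label{eq:R}
\end{equation}
are taken in $E=Z\times L^p(J;Z)$, normed by $\|z\|+\|f\|_p$. This is the dual of the separable space $Z\times L^{p'}(J;Z)$. The final state of \eqref{eq:R} is $\cL u+\cN(z,f)$, where the bounded operators $\cL:L^2(J;U)\to Z$ and $\cN:E\to Z$ are
\begin{align*}
\cL u&=\int_\zeta^{t_2}\Psi_\alpha(t_2,s)Bu(s)\,d(s,\alpha),\\
\cN(z,f)&=\Psi_\alpha(t_2,\zeta)z+\int_\zeta^{t_2}\Psi_\alpha(t_2,s)f(s)\,d(s,\alpha).
\end{align*}

\begin{definition}
We call \eqref{eq:R} \emph{exactly null controllable} when $\operatorname{Im}\cN\subseteq\operatorname{Im}\cL$.
\end{definition}

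Suppose that this holds. Following \cite{Dou,DM}, let $H_\alpha(z,f)$ be the unique $v\in(\ker\cL)^\perp$ with $\cL v=\cN(z,f)$. The linear map $H_\alpha:E\to L^2(J;U)$ has closed graph, so it is bounded. The trajectory of \eqref{eq:R} under the control $u=-H_\alpha(z,f)$ is
\[
S(z,f)(t)=\Psi_\alpha(t,\zeta)z+\int_\zeta^t\Psi_\alpha(t,s)\bigl[f(s)-BH_\alpha(z,f)(s)\bigr]\,d(s,\alpha).
\]
It is continuous on $J$, equals $z$ at $t=\zeta$, and vanishes at $t=t_2$.

For $q\in\{2,p\}$ put $N_q=\|s^{\alpha-1}\|_{q'}$, and let $\|H_\alpha\|_q$ be the norm of $H_\alpha$ as a map into $L^q(J;U)$, whenever this is finite. The constant $N$ of \cite{JG} is
\[
N=N_p=\Bigl[\frac{1-\xi}{\alpha-\xi}\Bigl(t_2^{\frac{\alpha-\xi}{1-\xi}}-\zeta^{\frac{\alpha-\xi}{1-\xi}}\Bigr)\Bigr]^{1-\xi}.
\]
Let $\kappa$ be the norm of $BH_\alpha:E\to L^1(J,d(s,\alpha);Z)$. H\"older's inequality gives
\begin{gather}
\kappa\le\|B\|\,\|H_\alpha\|_q\,N_q,\label{eq:kappa}\\
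\|S(z,f)\|_\infty\le M\bigl[(1+\kappa)\|z\|+(\kappa+N)\|f\|_p\bigr].\label{eq:S}
\end{gather}

\begin{lemma}\label{lem:linear}
Let \eqref{eq:R} be exactly null controllable. If $(z_n,f_n)\to(z,f)$ weak$^*$ in $E$, then $S(z_n,f_n)\to S(z,f)$ uniformly on $[a,t_2]$ for every $a\in(\zeta,t_2]$.
\end{lemma}

\begin{proof}
By linearity we may take $(z,f)=0$. Put $x_n=S(z_n,f_n)$ and $u_n=-H_\alpha(z_n,f_n)$. The sequence $(z_n,f_n)$ is bounded in $E$, so $(u_n)$ is bounded in $L^2$.

\textbf{Step 1: weak convergence.} For $y\in Z$ and $t\in J$,
\[
\langle x_n(t),y\rangle=\langle z_n,\Psi_\alpha(t,\zeta)^*y\rangle+\int_\zeta^t\bigl\langle f_n(s)+Bu_n(s),\,s^{\alpha-1}\Psi_\alpha(t,s)^*y\bigr\rangle\,ds .
\]
By \eqref{eq:weight}, the terms containing $z_n$ and $f_n$ tend to $0$. At $t=t_2$ the left side vanishes, so $\langle u_n,\cL^*y\rangle\to0$. Since $(u_n)$ is a bounded sequence in $(\ker\cL)^\perp=\overline{\operatorname{Im}\cL^*}$, it tends weakly to $0$. The same identity now gives $x_n(t)\rightharpoonup0$ for every $t\in J$.

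\textbf{Step 2: uniform convergence.} For $s\le t$ in $J$, the composition law gives
\[
x_n(t)=\Psi_\alpha(t,s)x_n(s)+\int_s^t\Psi_\alpha(t,\tau)\bigl[f_n(\tau)+Bu_n(\tau)\bigr]\,d(\tau,\alpha).
\]
Let $\epsilon>0$. By H\"older's inequality and \eqref{eq:weight}, there is $\eta>0$ such that
\begin{equation}\label{eq:step}
\|x_n(t)\|\le\|\Psi_\alpha(t,s)x_n(s)\|+\epsilon\qquad\text{for all $n$, if } 0\le t-s\le\eta .
\end{equation}
For fixed $s<t$ the first term on the right tends to $0$, because $\Psi_\alpha(t,s)$ is compact and $x_n(s)\rightharpoonup0$. As $\epsilon$ is arbitrary, $\|x_n(t)\|\to0$ for every $t>\zeta$. Now use \eqref{eq:step} with $s$ in the finite set $\Sigma=J\cap\{a,a+\eta,a+2\eta,\dots\}$:
\[
\sup_{a\le t\le t_2}\|x_n(t)\|\le M\max_{s\in\Sigma}\|x_n(s)\|+\epsilon .
\]
The right side tends to $\epsilon$, which proves the lemma.
\end{proof}

\subsection{Existence of mild solutions}

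\begin{definition}
A \emph{mild solution} of \eqref{eq:P} for the control $u$ is a function $x\in C(J;Z)$ such that, for all $t\in J$,
\[
x(t)=\Psi_\alpha(t,\zeta)[x_0-g(x)]+\int_\zeta^t\Psi_\alpha(t,s)\bigl[Bu(s)+F(s,x(b(s)))\bigr]\,d(s,\alpha).
\]
We call \eqref{eq:P} \emph{exactly null controllable} when some $u\in L^2(J;U)$ admits a mild solution with $x(t_2)=0$.
\end{definition}

Write $W_r=\{x\in C(J;Z):\|x\|_\infty\le r\}$. The hypotheses are as follows.
\begin{itemize}
\item[$(H_1)$] $F(t,y)$ is continuous in $y$ and strongly measurable in $t$. For each $r>0$ there is $h_r\in L^p(J)$ with $\sup_{\|y\|\le r}\|F(t,y)\|\le h_r(t)$ for almost every $t$.
\item[$(H_2)$] $g$ is continuous, and $\|g\|\le\varphi_r<\infty$ on $W_r$ for each $r>0$. There is $\delta\in(\zeta,t_2]$ such that $g(x)$ depends only on $x|_{[\delta,t_2]}$.
\item[$(H_3)$] $b:J\to J$ is continuous.
\item[$(H_4)$] System \eqref{eq:R} is exactly null controllable.
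\end{itemize}

\begin{theorem}\label{thm:main}
Assume \textup{(a)--(d)} and $(H_1)$--$(H_4)$. Then \eqref{eq:P} is exactly null controllable on $J$ if, for some $r>0$,
\begin{equation}\label{eq:radius}
M\bigl[(1+\kappa)(\|x_0\|+\varphi_r)+(\kappa+N)\|h_r\|_p\bigr]\le r .
\end{equation}
In particular, it is exactly null controllable for every $x_0\in Z$ if $\varphi_r/r\to L$ and $\|h_r\|_p/r\to\gamma$ along a common sequence $r\to\infty$, and
\begin{equation}\label{eq:small}
M^2L+\|B\|\,\|H_\alpha\|_q\,N_q\,M(ML+\gamma)+NM\gamma<1
\end{equation}
for some $q\in\{2,p\}$ with $\|H_\alpha\|_q<\infty$.
\end{theorem}

The second assertion is the main theorem of \cite{JG}, read with (C1)--(C3). For $q=p$, inequality \eqref{eq:small} is the one printed there, with the norm of $H_\alpha$ used in its derivation. The case $q=2$ covers the printed inequality with the $L^2$ norm of $H_\alpha$ whenever $N_2\le N$.

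\begin{proof}
Along the given sequence, the left side of \eqref{eq:radius} divided by $r$ tends to $ML+\kappa M(L+\gamma)+NM\gamma$. This is less than $1$ by \eqref{eq:kappa}, \eqref{eq:small} and $M\ge1$. So it suffices to prove the first assertion.

\textbf{Part 1: the map.} By Theorem~\ref{thm:BA}, the nonempty convex set
\[
D=\{(z,f)\in E:\ \|z\|\le\|x_0\|+\varphi_r,\ \|f\|_p\le\|h_r\|_p\}
\]
is weak$^*$ compact and metrizable. By \eqref{eq:S} and \eqref{eq:radius}, $S(D)\subseteq W_r$. For $(z,f)\in D$ define $Q(z,f)=(\hat z,\hat f)$ by
\begin{equation}\label{eq:Q}
\hat z=x_0-g\bigl(S(z,f)\bigr),\qquad \hat f(t)=F\bigl(t,S(\hat z,f)(b(t))\bigr).
\end{equation}
Note that the second formula uses the new initial value $\hat z$. By $(H_2)$ we have $(\hat z,f)\in D$. By $(H_1)$ and $(H_3)$, $\hat f$ is then measurable with $\|\hat f(t)\|\le h_r(t)$ almost everywhere. Hence $Q(D)\subseteq D$.

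\textbf{Part 2: continuity.} Let $(z_n,f_n)\to(z,f)$ weak$^*$ in $D$. By Lemma~\ref{lem:linear}, $S(z_n,f_n)\to S(z,f)$ uniformly on $[\delta,t_2]$. Since $g$ is continuous and $g(x)=g\bigl(x(\max\{\cdot,\delta\})\bigr)$, it follows that $\hat z_n\to\hat z$ in norm. Consequently
\[
S(\hat z_n,f_n)(t)\to S(\hat z,f)(t)\quad\text{in norm for every }t\in J:
\]
for $t>\zeta$ by Lemma~\ref{lem:linear}, and for $t=\zeta$ because the two sides are $\hat z_n$ and $\hat z$. Thus $\hat f_n\to\hat f$ pointwise. As $\|\hat f_n(t)\|\le h_r(t)$, dominated convergence gives $\hat f_n\to\hat f$ weak$^*$. So $Q$ is weak$^*$ continuous.

By Theorem~\ref{thm:ST}, $Q$ has a fixed point $(z,f)$. For $x=S(z,f)$, the equations \eqref{eq:Q} become $z=x_0-g(x)$ and $f(t)=F(t,x(b(t)))$. Therefore $x$ is a mild solution of \eqref{eq:P} for the control $u=-H_\alpha(z,f)$, and $x(t_2)=0$.
\end{proof}

\begin{remark}
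The order of the updates in \eqref{eq:Q} matters when $b=\zeta$ on a set of positive measure. With $z$ in place of $\hat z$ in the second formula, $F(t,\cdot)$ would be evaluated on that set at $z_n$, which converges only weakly.
\end{remark}

\begin{remark}\label{rem:scope}
Apart from the bound $\varphi_r$, the proof uses $(H_2)$ only to know that $g(x_n)\to g(x)$ whenever $x_n,x\in W_r$ and $x_n\to x$ uniformly on each $[a,t_2]$ with $a>\zeta$. This property, which appears as condition (g1) in \cite{BC}, may be assumed instead. Also, if controls are taken in $L^2(J,d(s,\alpha);U)$ and $H_\alpha$, $\kappa$ are defined accordingly, then the condition $s^{\alpha-1}\in L^2(J)$ is not needed. The same proof then shows that \eqref{eq:radius} suffices for all $\zeta\ge0$ and $\alpha\in(0,1]$.
\end{remark}

\subsection{Necessity of the three conventions}\label{sec:examples}

This subsection is not needed for the proof. Each example satisfies the hypotheses printed in \cite{JG} and two of (C1)--(C3), yet is not exactly null controllable. In all of them $\alpha=\theta=M=1$, $b(t)=t$, and $h_r$ is constant in time. The second inequality assumed in \cite{JG} is then met if
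\[
\|H_\alpha\|_2\bigl(\|x_0\|+M\varphi_r+h_r\sqrt{t_2-\zeta}\bigr)<r\quad\text{for some }r\ge t_2.
\]
This can always be arranged by replacing $B$ with $\beta B$ for large $\beta$. Doing so divides $H_\alpha$ by $\beta$ and affects neither $\|B\|\,\|H_\alpha\|_2$ nor controllability.

\begin{example}[Without (C1)]
Take $J=[1,2]$, $\xi=1/2$, $Z=U=\ell^2$, $A=\operatorname{diag}(1,2,\dots)$, $B=I$ and $F=0$. The control $u=-f-\Psi_1(\cdot,1)z$ shows that $(H_4)$ holds. Following Kakutani \cite{Kak}, put
\[
k(y)=\bigl(\sqrt{1-\|\bar y\|^2},\bar y_1,\bar y_2,\dots\bigr),\qquad \bar y=y/\max\{1,\|y\|\}.
\]
This continuous map has no fixed point, since one would have norm $1$ and all coordinates zero. Let $g(x)=x_0-k(x(1))$, $\varphi_r=\|x_0\|+1+\epsilon r$ and $h_r=\epsilon r$. Then $L=\gamma=\epsilon$, and \eqref{eq:small} holds for small $\epsilon>0$. But the nonlocal condition reads $x(1)=k(x(1))$, so no control admits a mild solution.
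\end{example}

The other two examples share one construction. Take $Z=\mathbb R^2$, $U=\mathbb R$, $J=[1,1+\ell]$ with $0<\ell\le1$, and $\delta=1+\ell/2$. Put
\[
a(t)=\frac{\max\{t-\delta,0\}}{\ell},\qquad A(t)=\begin{pmatrix}1&-a(t)\\0&1\end{pmatrix},\qquad Bu=(0,u).
\]
Conditions (a)--(d) hold, and $M=1$ because $\langle A(t)y,y\rangle\ge0$. For $c\in\mathbb R^2$ there is a unique polynomial $P$ of degree at most two with
\[
P(0)=0,\qquad P(1)=c_2,\qquad \int_{1/2}^1(\sigma-\tfrac12)P(\sigma)\,d\sigma=c_1/\ell,
\]
and its coefficients are $O(|c|/\ell)$. The control $u(t)=e^{1-t}\ell^{-1}P'((t-1)/\ell)$ satisfies $\cL u=e^{-\ell}c$ and $\|u\|_2=O(\ell^{-3/2}|c|)$. So $(H_4)$ holds. Since $\|\cN\|\le1$ and $H_\alpha$ selects the control of least norm, $\|H_\alpha\|_2=O(\ell^{-3/2})$.

Write $x=(v,w)$. For a continuous $\chi:[0,\infty)\to[0,1]$, let $x_0=(1,0)$ and
\begin{align*}
F(t,y)&=\bigl(-a(t)\chi(|y|)y_2,\ 0\bigr),\\
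g(x)&=\Bigl(\int_\delta^{1+\ell}e^{s-1}a(s)\bigl[1-\chi(|x(s)|)\bigr]w(s)\,ds,\ 0\Bigr).
\end{align*}
For any $\epsilon>0$, hypotheses $(H_1)$ and $(H_2)$ hold with
\[
h_r=\epsilon r+\max_{0\le\rho\le r}\rho\chi(\rho),\qquad \varphi_r=\epsilon r+\ell\max_{0\le\rho\le r}\rho\bigl(1-\chi(\rho)\bigr).
\]
Whatever the control, a mild solution satisfies $(e^{t-1}v)'=e^{t-1}a\,[1-\chi(|x|)]\,w$. Hence $e^\ell v(1+\ell)$ is the first coordinate of $x(1)+g(x)=x_0$, which is $1$. The system is therefore never exactly null controllable.

\begin{example}[Without (C2)]
Take $\ell=1$, $\xi=1/2$ and $r_j=(j!)^2$. The intervals $[r_j/j,r_j]$ are disjoint. Choose $\chi=0$ on those with $j$ even and $\chi=1$ on those with $j$ odd. Then $\liminf\|h_r\|_2/r=\liminf\varphi_r/r=\epsilon$, and \eqref{eq:small} holds with $L=\gamma=\epsilon$ for small $\epsilon$.
\end{example}

\begin{example}[Without (C3)]
Take $\chi=0$, $\xi=1/4$ and $\epsilon=\ell$. Then $L=2\ell$ and $\gamma=\ell^{5/4}$ are true limits, and $N=\ell^{3/4}$. Hence
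\[
M^2L+\|B\|\,\|H_\alpha\|_2\,NM(ML+\gamma)+NM\gamma=O(\ell^{1/4}),
\]
which is less than $1$ for small $\ell$.
\end{example}

\section{Application}\label{sec:app}

Let $0<\zeta<t_1'<\dots<t_n'\le t_2$. We consider a variant of the example in \cite{JG}:
\begin{equation}\label{eq:heat}
\begin{cases}
T_\alpha w=w_{yy}-m(t)w+u+k\bigl(t,w(y,b(t))\bigr),& (y,t)\in(0,\pi)\times J,\\
w(0,t)=w(\pi,t)=0,\\
w(\cdot,\zeta)+\sum_{i=1}^n c_i\,w(\cdot,t_i')=w_0 .
\end{cases}
\end{equation}
Here $m\ge0$ is Lipschitz and $b:J\to J$ is continuous. The function $k(t,\rho)$ is measurable in $t$, continuous in $\rho$, and satisfies $|k(t,\rho)|\le c(1+|\rho|)$.

Take $Z=U=L^2(0,\pi)$, $B=I$, and $A(t)=-\partial_y^2+m(t)$ on $H^2\cap H_0^1$. These operators are self-adjoint, bounded below by $1$, and satisfy (a)--(d), with $M=1$. Choose $\xi=0$, so that $N=(t_2^\alpha-\zeta^\alpha)/\alpha$. Hypotheses $(H_1)$--$(H_3)$ hold with $h_r=c(\sqrt\pi+r)$, $\varphi_r=r\sum_i|c_i|$ and $\delta=t_1'$.

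The control $u=-f-N^{-1}\Psi_\alpha(\cdot,\zeta)z$ steers \eqref{eq:R} to the origin. This proves $(H_4)$ and, by \eqref{eq:kappa} with $q=2$, gives
\[
\kappa\le\kappa_0:=N_2\sqrt{t_2-\zeta}\,\max\{1,N^{-1}\}.
\]
If
\[
(1+\kappa_0)\sum_{i=1}^n|c_i|+(\kappa_0+N)\,c<1,
\]
then \eqref{eq:radius} holds for large $r$. By Theorem~\ref{thm:main}, system \eqref{eq:heat} is then exactly null controllable for every $w_0\in L^2(0,\pi)$.

\begin{thebibliography}{99}

\bibitem{JG} D.~P. Jha, R.~K. George, Exact null controllability of non-autonomous conformable fractional semi-linear systems with nonlocal conditions, arXiv:2409.16087.

\bibitem{Bys} L.~Byszewski, Theorems about the existence and uniqueness of solutions of a semilinear evolution nonlocal Cauchy problem, J. Math. Anal. Appl. 162 (1991) 494--505.

\bibitem{Deng} K.~Deng, Exponential decay of solutions of semilinear parabolic equations with nonlocal initial conditions, J. Math. Anal. Appl. 179 (1993) 630--637.

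\bibitem{LLX} J.~Liang, J.~H. Liu, T.-J. Xiao, Nonlocal Cauchy problems governed by compact operator families, Nonlinear Anal. 57 (2004) 183--189.

\bibitem{DM} J.~P. Dauer, N.~I. Mahmudov, Exact null controllability of semilinear integrodifferential systems in Hilbert spaces, J. Math. Anal. Appl. 299 (2004) 322--332.

\bibitem{FZ} X.~Fu, Y.~Zhang, Exact null controllability of non-autonomous functional evolution systems with nonlocal conditions, Acta Math. Sci. Ser. B 33 (2013) 747--757.

\bibitem{Mah} N.~I. Mahmudov, Partial-approximate controllability of nonlocal fractional evolution equations via approximating method, arXiv:1711.05956.

\bibitem{BC} I.~Benedetti, V.~Colao, Mild solutions for non-autonomous evolution equations with nonlocal initial conditions and superlinear nonlinearities, arXiv:2612.26580.

\bibitem{CF} L.~Chen, Z.~Fan, On mild solutions to fractional differential equations with nonlocal conditions, Electron. J. Qual. Theory Differ. Equ. 2011, No.~53, 1--13.

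\bibitem{FM} Z.~Fan, G.~Mophou, Nonlocal problems for fractional differential equations via resolvent operators, Int. J. Differ. Equ. 2013, Article ID 490673.

\bibitem{Vra} I.~I. Vrabie, Compactness Methods for Nonlinear Evolutions, 2nd ed., Longman, Harlow, 1995.

\bibitem{PV} A.~Paicu, I.~I. Vrabie, A class of nonlinear evolution equations subjected to nonlocal initial conditions, Nonlinear Anal. 72 (2010) 4091--4100.

\bibitem{BHV} P.~Baras, J.-C. Hassan, L.~V\'eron, Compacit\'e de l'op\'erateur d\'efinissant la solution d'une \'equation d'\'evolution non homog\`ene, C. R. Acad. Sci. Paris S\'er. A 284 (1977) 799--802.

\bibitem{Kha} R.~Khalil, M.~Al Horani, A.~Yousef, M.~Sababheh, A new definition of fractional derivative, J. Comput. Appl. Math. 264 (2014) 65--70.

\bibitem{DS} N.~Dunford, J.~T. Schwartz, Linear Operators, Part I, Interscience, New York, 1958.

\bibitem{Pazy} A.~Pazy, Semigroups of Linear Operators and Applications to Partial Differential Equations, Springer, New York, 1983.

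\bibitem{Dou} R.~G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, Proc. Amer. Math. Soc. 17 (1966) 413--415.

\bibitem{Kak} S.~Kakutani, Topological properties of the unit sphere of a Hilbert space, Proc. Imp. Acad. Tokyo 19 (1943) 269--271.

\end{thebibliography}

\end{document}
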